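# Sequential least squares at the cost of a stochastic gradient, for data streams with feedback

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic approximation, recursive least squares, data stream, adaptive design, computing time.

## 1 Abstract

In linear regression with $p$ regressors, a stochastic gradient process spends $O(p)$ operations on an observation, whereas recursive least squares spends of the order of $p^2$. We define a randomized process, with $O(p^2)$ memory, that has the accuracy of the second at the average cost of the first. The data need not be independent, stationary or bounded, and they may react to past estimates. They must only be unaware of the random numbers currently in use.

Suppose that the smallest eigenvalue of the information matrix tends to infinity, that the largest grows at most polynomially, and that the noise is a martingale difference with a bounded conditional moment of order greater than 2. Then the process is almost surely asymptotically equivalent to least squares, and its average cost is eventually at most $16p+O(1)$ operations per observation. This is deduced from a theorem that assumes no statistical model.

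With another tuning, and as long as the log-determinant of the information matrix has grown by at most a given $L$, the least squares criterion stays within a factor $1+\eta$ of its minimum with high probability. Up to logarithmic factors, the total cost is that of reading the data plus $p^3+p^2L/\eta$. In contrast, an exact update requires at least $p(p+3)/2$ operations for almost all data. All operations are counted in exact real arithmetic.

## 2 Introduction

Transposition is written $A'$, the order on symmetric matrices is $\preceq$, and $\|x\|_A^2=x'Ax$. Almost surely is abbreviated a.s.

Observations $(R_t,S_t)\in\mathbb R^p\times\mathbb R$ arrive one at a time. Given a positive definite matrix $V_0$ and a vector $\hat\theta_0$, let $\hat\theta_n$ be the minimizer of

$$Q_n(u)=\|u-\hat\theta_0\|_{V_0}^2+\sum_{t\le n}(S_t-R_t'u)^2 .$$

If $V_0$ and $\hat\theta_0$ are the Gram matrix and the least squares solution of an initial sample, then $\hat\theta_n$ is the ordinary least squares estimator on all the data. Denote

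$$V_n=V_0+\sum_{t\le n}R_tR_t',\qquad L_n=\log\frac{\det V_n}{\det V_0}.$$

Another estimator $\Theta_n$ will be compared with $\hat\theta_n$ through

$$\Delta_n=\|\Theta_n-\hat\theta_n\|_{V_n}=\max_{v\ne0}\frac{|v'(\Theta_n-\hat\theta_n)|}{\sqrt{v'V_n^{-1}v}}=\sqrt{Q_n(\Theta_n)-Q_n(\hat\theta_n)} .$$

For a noise of unit variance, $\Delta_n$ is the largest disagreement on a linear combination of the coefficients, measured in standard errors.

Duarte, Monnez and Albuisson [1] sought a process that does not explode and is fast enough to use every observation of a stream. They proved the convergence of three processes with online standardization, for i.i.d. data. Two of them can be run in $O(p)$ operations per observation. The third, which was the most accurate in their experiments, accumulates all the products $R_tR_t'$ and so needs of the order of $p^2$. The question studied here is whether the accuracy obtained by using all past observations really has this price.

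Linear cost is known to suffice in special situations. For i.i.d. data, efficiency is reached by averaging [2] and by streaming Newton methods [3, 4]. Fast exact recursions exist when successive regressors are shifts of one another [5]. Korda, Prashanth and Munos [6] track least squares by stochastic gradient steps on stored data, under strong convexity or with regularization.

For general regressors, possibly generated by feedback, there is a wide gap. Least squares is consistent when $\lambda_{\min}(V_n)\to\infty$ and $\log\lambda_{\max}(V_n)=o(\lambda_{\min}(V_n))$ (Lai and Wei [7]). The classical results for the stochastic gradient allow the ratio $\lambda_{\max}/\lambda_{\min}$ only a logarithmic growth [8].

For arbitrary streams, the closest results are those of Cohen, Musco and Pachocki [9] and of Jiang, Peng and Weinstein [10], which sample rows. In [10], the criterion is kept within a factor $1+\eta$ of its minimum in nearly the time needed to read the data. Up to logarithms and powers of $1/\eta$, the overhead is of order $p^3$ for a stream fixed in advance and $p^5$ under feedback. Such a guarantee does not give statistical equivalence. Since $Q_n$ usually grows like $n$, it yields $\Delta_n\to0$ only for $\eta=o(1/n)$, and the saving in time is then lost.

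This work makes the following contributions.

- A process is defined in section 3. It has no step-size, and it chooses the number of observations in each batch by a random test of linear cost.
- In section 4, it is compared a.s. with least squares on every stream that does not see its current random numbers and satisfies $\lambda_{\min}(V_n)\to\infty$. In the model of [7], it is consistent under the Lai–Wei condition. If $V_n$ grows at most polynomially, it is asymptotically equivalent to least squares, at an average cost $O(p)$.
- In section 5, bounds valid simultaneously at all times with $L_n\le L$ are proved, without any excitation condition. Under feedback, the overhead is $p^3+p^2L/\eta$ up to logarithms. Since $L_n\le p\log\lambda_{\max}(V_0^{-1}V_n)$, the power $p^5$ is reduced to $p^3$. For a sub-Gaussian noise, the order of $\Delta_n^2$ falls from $\eta n$ to $\eta L_n$.
- In section 6, it is shown that the exact estimator cannot be updated at a subquadratic cost for generic data.

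Several ingredients are borrowed: random sums of rows [11], an exact gradient with a sketched Hessian [12], random projections to estimate leverages [10, 13], updating only when the information has grown [14], and renewing the randomness whenever the output changes [15]. Here they are arranged so that the error made on each batch is exactly that of one centered Gaussian vector, whatever the feedback. This error multiplies only differences between iterates, and never the noise.

## 3 Definition of the process

### 3.1 The process and its cost

Fix an integer $m\ge5$. Put $X_0=\hat\theta_0$, $B_0=V_0$ and $M_0=0$. Batch $j\ge1$ uses two thresholds $h_j\in(0,1]$ and $k_j\in(0,\infty]$, known when it starts.

1. Draw independent *probes* $w_{j,1},\dots,w_{j,m}$ with law $N(0,B_{j-1}^{-1})$.
2. Read observations up to the first index $n>M_{j-1}$ such that
$$\frac1m\sum_{t=M_{j-1}+1}^{n}\sum_{i=1}^m(w_{j,i}'R_t)^2>h_j\quad\text{or}\quad\sum_{t=M_{j-1}+1}^{n}(S_t-R_t'X_{j-1})^2>k_j .$$
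Call this index $M_j$. Put $I_j=\{t:M_{j-1}<t<M_j\}$ and $r_j=R_{M_j}$.
3. While reading, accumulate the following vectors, the $g_{j,i}$ being independent $N(0,1)$ variables:
$$Z_j=\sum_{t\in I_j}g_{j,\,t-M_{j-1}}R_t,\qquad G_j=\sum_{t=M_{j-1}+1}^{M_j}R_t(S_t-R_t'X_{j-1}).$$
4. Update
$$B_j=B_{j-1}+Z_jZ_j'+r_jr_j',\qquad X_j=X_{j-1}+B_j^{-1}G_j .$$

Let $J_n$ be the number of batches completed at time $n$. The estimate at time $n$ is $\Theta_n=X_{J_n}$.

An observation requires $m+1$ inner products and two vector updates, that is $(2m+6)p+O(m)$ operations, a normal draw counting as one. A batch requires two rank-one updates of a Cholesky factor and $m+2$ triangular solves. The memory is $O(p^2+mp)$. If $\mathrm{nnz}_n$ is $n$ plus the number of nonzero entries of $R_1,\dots,R_n$, the total cost up to time $n$ is

$$O\big(m\,\mathrm{nnz}_n+p^3+mp^2(J_n+1)\big).\tag{1}$$

**Remark 1** *An invertible linear change of the regressors, applied also to $V_0$ and $\hat\theta_0$, leaves the law of the predictions unchanged. When there is an intercept, the process thus behaves as if the regressors had been standardized beforehand.*

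The *draws* of batch $j$ are the $g_{j,i}$ and the standard normal vectors that generate its probes. The following assumption is made throughout.

(H1) There is a random element $\omega$, independent of all the draws, such that $V_0$ and $\hat\theta_0$ are functions of $\omega$, and each $(R_t,S_t)$ is a measurable function of $\omega$ and of the draws of the batches completed before time $t$.

An observation may therefore depend in any way on outside randomness, on the earlier observations and on the earlier estimates.

### 3.2 Lemmas

Denote

$$A_j=\sum_{t\in I_j}R_tR_t',\qquad W_j=V_{M_j},\qquad D_j=B_j-W_j=\sum_{i\le j}(Z_iZ_i'-A_i),$$

$$\ell_j=\operatorname{tr}(B_{j-1}^{-1}A_j),\qquad \ell_j^+=\ell_j+r_j'B_{j-1}^{-1}r_j .$$

Let $T_j$ be the $\sigma$-field generated by $\omega$ and the draws of batches $1,\dots,j$. Let $T_j^*$ be generated by $T_{j-1}$ and the probes of batch $j$. By H1, the sequence of observations that would be offered if batch $j$ never ended is $T_{j-1}$-measurable. Hence $M_j$, $A_j$ and $W_j$ are $T_j^*$-measurable, and

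$$\text{given }T_j^*,\quad Z_j\sim N(0,A_j).\tag{2}$$

If a batch never ends, its $\ell_j$ is defined by the infinite sum and the later $\ell_i$ are zero. From that batch on, martingale increments are set to zero and normalizing matrices keep their last value.

For $W\succ0$ and $A=\sum R_tR_t'$, three elementary inequalities will be used without comment:

$$A\preceq \operatorname{tr}(W^{-1}A)W,\qquad \Big\|\sum c_tR_t\Big\|_{W^{-1}}^2\le\operatorname{tr}(W^{-1}A)\sum c_t^2,\qquad \det(I+W^{-1}A)\ge1+\operatorname{tr}(W^{-1}A).$$

Call batch $j$ a *false alarm* if it ends with its probe sum above $h_j$ although $\ell_j^+\le h_j/2$.

**Lemma 1** *For $a>0$, $P(\ell_j>a\mid T_{j-1})\le(eh_j/a)^{m/2}$. In particular $E[\ell_j^2\mid T_{j-1}]\le5e^2h_j^2$. The conditional probability of a false alarm is at most $1/2$.*

*Proof of Lemma 1.* Condition on $T_{j-1}$, so that the offered sequence is fixed. Consider the first index at which the cumulated sum of the $R_t'B_{j-1}^{-1}R_t$ exceeds $a$; if there is none, $\ell_j\le a$. Let $Y$ be the probe sum at this index. If $\ell_j>a$, the index belongs to $I_j$, so $Y\le h_j$.

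Now $mY$ is a combination of independent $\chi^2_m$ variables, with coefficients $\lambda_i\ge0$ whose sum exceeds $a$. Therefore

$$P(Y\le h_j)\le e^{m/2}E\big[e^{-mY/(2h_j)}\big]=e^{m/2}\prod_i(1+\lambda_i/h_j)^{-m/2}\le(eh_j/a)^{m/2}.$$

Integrating this bound, with $m\ge5$, gives the second moment.

The probe sum over all the indices at which the cumulated sum is at most $h_j/2$ has expectation at most $h_j/2$. Markov's inequality gives the last assertion. ■

**Lemma 2** *For every $u\in\mathbb R^p$,*

$$B_j(X_j-u)=W_j(\hat\theta_{M_j}-u)+\sum_{i\le j}(Z_iZ_i'-A_i)(X_{i-1}-u).\tag{3}$$

*For $M_j\le n<M_{j+1}$,*

$$\Delta_n\le\Big\|\sum_{i\le j}(Z_iZ_i'-A_i)(X_{i-1}-X_j)\Big\|_{W_j^{-1}}+\Big\|\sum_{M_j<t\le n}R_t(S_t-R_t'X_j)\Big\|_{W_j^{-1}}.\tag{4}$$

*Proof of Lemma 2.* The two sides of (3) agree for $j=0$. Both have the increment

$$\sum_{t=M_{j-1}+1}^{M_j}R_t(S_t-R_t'u)+(Z_jZ_j'-A_j)(X_{j-1}-u).$$

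Next,

$$V_n(\hat\theta_n-X_j)=W_j(\hat\theta_{M_j}-X_j)+\sum_{M_j<t\le n}R_t(S_t-R_t'X_j).$$

Using (3) with $u=X_j$, and $V_n^{-1}\preceq W_j^{-1}$, gives (4). ■

## 4 Equivalence to least squares of a process with variable thresholds

### 4.1 Lemma

The next lemma is a Kronecker-type variant of the lemma of Robbins and Siegmund [16].

**Lemma 3** *On a finite-dimensional space, let $\|\cdot\|_j$ be $T_j^*$-measurable Euclidean norms, non-increasing in $j$. Let $\Sigma_j=U_1+\dots+U_j$, where $U_j$ is $T_j$-measurable and*

$$E[U_j\mid T_j^*]=0,\qquad v_j:=E[\|U_j\|_j^2\mid T_j^*]\le c_j(1+\|\Sigma_{j-1}\|_{j-1}^2),$$

*with $c_j$ finite, non-negative and $T_j^*$-measurable. Let $\Omega_0$ be the event on which $\sum c_j<\infty$ and $\|x\|_j\to0$ for every $x$. Then $\|\Sigma_j\|_j\to0$ a.s. on $\Omega_0$.*

*Proof of Lemma 3.* For $j>k\ge0$,

$$E[\|\Sigma_j-\Sigma_k\|_j^2\mid T_j^*]\le\|\Sigma_{j-1}-\Sigma_k\|_{j-1}^2+v_j .$$

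With $k=0$, this shows that $(1+\|\Sigma_j\|_j^2)/\prod_{i\le j}(1+c_i)$ is a positive supermartingale. It is a.s. bounded, so $\sum v_j<\infty$ a.s. on $\Omega_0$.

Fix $k$ and $y>0$. Stop the sequence $\|\Sigma_j-\Sigma_k\|_j^2+y^3-\sum_{k<i\le j}v_i$ just before the last sum exceeds $y^3$. This gives a non-negative supermartingale for $(T_{j+1}^*)$. By the maximal inequality,

$$P\Big(\sup_{j\ge k}\|\Sigma_j-\Sigma_k\|_j>y,\ \sum_{i>k}v_i\le y^3\Big)\le y .$$

On $\Omega_0$, $\|\Sigma_k\|_j\to0$ as $j\to\infty$. Letting $k\to\infty$ therefore gives $P(\Omega_0,\ \limsup\|\Sigma_j\|_j>y)\le y$. It remains to let $y\to0$. ■

### 4.2 Theorem

The thresholds are chosen as follows.

(H2a) For some $3/4<\alpha<1$ and $s>0$, $\ h_j=(1+M_{j-1})^{-\alpha}$ and $k_j=s^2(1+M_{j-1})^{1-\alpha}$.

Fix any vector $\theta$ and any $0\le\beta<2\alpha-1$. No relation between $\theta$ and the data is assumed. Denote

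$$\rho_n=\|\hat\theta_n-\theta\|_{V_n},\qquad \phi_n=1+\max_{0\le t\le n}(1+t)^{-\beta/2}\rho_t .$$

**Theorem 4** *Under H1 and H2a, the following statements hold a.s. on the event $\{\lambda_{\min}(V_n)\to\infty\}$.*

*1) $V_n^{-1/2}B_{J_n}V_n^{-1/2}\to I$ and $\Delta_n=o(\rho_n+\phi_n)$. In particular, if $\rho_n^2=O(n^\beta)$, then*

$$\|\Theta_n-\hat\theta_n\|_{V_n}=o\big(1+\|\hat\theta_n-\theta\|_{V_n}\big).\tag{5}$$

*2) If $Q_n(\theta)=O(n)$, then $J_n=O(n^\alpha(1+L_n))$.*

Since $\alpha$ may be taken close to 1, the condition for (5) only asks that the mean squared error $\rho_n^2/n$ of least squares decrease at some polynomial rate.

*Proof of Theorem 4.*

Step 1: the batches carry little leverage.

We have $1+M_{j-1}\ge j$. For $b<2\alpha-1$, Lemma 1 gives

$$E\Big[\sum_j\ell_j^2(1+M_{j-1})^b\Big]\le5e^2\sum_jj^{\,b-2\alpha}<\infty .\tag{6}$$

Taking $b=2-2\alpha$ shows that $\ell_jk_j\to0$ a.s. All the $\ell_j$ are finite, so every batch ends on the event $\{\lambda_{\min}(V_n)\to\infty\}$. The limits below hold a.s. on this event.

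Step 2: prove that $d_j:=\|W_j^{-1/2}D_jW_j^{-1/2}\|_F\to0$, where $\|\cdot\|_F$ is the Frobenius norm.

Since $B_{j-1}\preceq(1+d_{j-1})W_{j-1}$,

$$\operatorname{tr}(W_j^{-1}A_j)\le\operatorname{tr}(W_{j-1}^{-1}A_j)\le(1+d_{j-1})\ell_j .\tag{7}$$

If $Z\sim N(0,A)$, then $E\|ZZ'-A\|_F^2=(\operatorname{tr}A)^2+\operatorname{tr}A^2\le2(\operatorname{tr}A)^2$. By (2) and (7), Lemma 3 applies with

$$U_j=Z_jZ_j'-A_j,\qquad \|D\|_j=\|W_j^{-1/2}DW_j^{-1/2}\|_F,\qquad c_j=4\ell_j^2 .$$

Thus $d_j\to0$, and $\kappa_j:=\lambda_{\max}(B_j^{-1}W_j)\to1$.

For $M_j\le n<M_{j+1}$, (7) gives $W_j\preceq V_n\preceq(1+(1+d_j)\ell_{j+1})W_j$. This proves the first assertion of 1).

Step 3: control the accumulated error.

Put $x_j=X_j-\theta$ and

$$F_j=\sum_{i\le j}(Z_iZ_i'-A_i)x_{i-1},\qquad \nu_j=\|F_j\|_{W_j^{-1}} .$$

By (3), $\|x_j\|_{B_j}^2\le\kappa_j(\nu_j+\rho_{M_j})^2$. For $Z\sim N(0,A)$, the vector $(ZZ'-A)x$ is centered, with covariance $(x'Ax)A+Axx'A\preceq2(x'Ax)A$. Hence

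$$\begin{aligned}E\big[\|F_j-F_{j-1}\|_{W_j^{-1}}^2\mid T_j^*\big]&\le2\operatorname{tr}(W_j^{-1}A_j)\,\|x_{j-1}\|_{A_j}^2\\&\le4(1+d_{j-1})\kappa_{j-1}\ell_j^2\,(\nu_{j-1}^2+\rho_{M_{j-1}}^2).\end{aligned}$$

Moreover $\rho_n^2\le(1+n)^\beta\phi_n^2$, and $\phi_n$ is non-decreasing. Lemma 3 therefore applies to $F_j$ with

$$\|v\|_j=\|v\|_{W_j^{-1}}/\phi_{M_j},\qquad c_j=4(1+d_{j-1})\kappa_{j-1}\ell_j^2(1+M_{j-1})^\beta .$$

The series $\sum c_j$ converges by (6) and step 2. Thus $\nu_j=o(\phi_{M_j})$.

Step 4: conclusion of 1).

Let $M_j\le n<M_{j+1}$. The first term in (4) is

$$\|F_j-D_jx_j\|_{W_j^{-1}}\le\nu_j+d_j\|x_j\|_{V_n}\le\nu_j+d_j(\Delta_n+\rho_n).$$

Batch $j+1$ has not ended, so its squared residuals sum to at most $k_{j+1}$. With (7), this yields

$$(1-d_j)\Delta_n\le\nu_j+d_j\rho_n+\sqrt{(1+d_j)\ell_{j+1}k_{j+1}} .$$

By steps 1 to 3, $\Delta_n=o(\rho_n+\phi_n)$.

Step 5: count the batches.

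Suppose $Q_n(\theta)=O(n)$, and put $\varepsilon_t=S_t-R_t'\theta$. The constants $C$, $c$, $c'$ in this step are positive and random. Since $\rho_n^2\le Q_n(\theta)$, part 1) gives $\|x_{j-1}\|_{B_{j-1}}^2\le C(1+M_{j-1})$. If batch $j$ ends because of its residuals, then

$$k_j<2\sum_{t=M_{j-1}+1}^{M_j}\varepsilon_t^2+2C\ell_j^+(1+M_{j-1}).$$

Every batch completed at time $n$ is therefore of at least one of three kinds.

- It is a false alarm. By Lemma 1 and the strong law for bounded martingale differences, there are at most $(1/2+o(1))J_n$ of these.
- It has $\ell_j^+\ge ch_j$. Then $L_{M_j}-L_{M_{j-1}}\ge\log(1+\ell_j^+/\kappa_{j-1})\ge c'n^{-\alpha}$. There are $O(n^\alpha L_n)$ of these.
- The sum of its $\varepsilon_t^2$ exceeds $k_j/4$. Among the batches that start in $[N,2N)$, all but one end before $2N$, so $O(N^\alpha)$ of them are of this kind. Summing over $N=1,2,4,\dots$ gives $O(n^\alpha)$.

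Adding the three counts proves 2). ■

### 4.3 Application to stochastic regression

Consider the model of [7].

(H3) $S_t=R_t'\theta+\varepsilon_t$, where $(\varepsilon_t)$ is a martingale difference sequence for a filtration $(\mathcal F_t)$ and $R_t$ is $\mathcal F_{t-1}$-measurable. The draws, $V_0$ and $\hat\theta_0$ are $\mathcal F_0$-measurable.

(H4a) For some $q>2$, $\ \sup_tE[|\varepsilon_t|^q\mid\mathcal F_{t-1}]<\infty$ a.s.

**Corollary 5** *Assume H1, H2a, H3, H4a and $\lambda_{\min}(V_n)\to\infty$ a.s. Then*

$$\|\Theta_n-\theta\|^2=O\Big(\frac{\log\lambda_{\max}(V_n)}{\lambda_{\min}(V_n)}\Big)\quad a.s.$$

*If moreover $\log\lambda_{\max}(V_n)=o(n^{1-\alpha})$ a.s., then (5) holds and $J_n=o(n)$ a.s. For $m=5$, the average number of operations per observation is then eventually at most $16p+O(1)$.*

*Proof of Corollary 5.* Under these assumptions, Lemma 1 of [7] states that

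$$\Big(\sum_{t\le n}R_t\varepsilon_t\Big)'\Big(\sum_{t\le n}R_tR_t'\Big)^{-1}\Big(\sum_{t\le n}R_t\varepsilon_t\Big)=O(\log\lambda_{\max}(V_n))\quad\text{a.s.}$$

Thus $\rho_n^2$ and $\phi_n^2$ are $O(\log\lambda_{\max}(V_n))$. By Theorem 4, so is $\|\Theta_n-\theta\|_{V_n}^2$.

Under the growth condition, $\rho_n^2=O(n^{1/2})$, so (5) holds with $\beta=1/2$. By H4a and the martingale strong law, $Q_n(\theta)=O(n)$. Part 2) of Theorem 4 then gives $J_n=o(n)$. ■

**Remark 2** *If (5) holds and $\rho_n$ is bounded in probability, then $\Delta_n\to0$ in probability. Every limit law of $v'(\hat\theta_n-\theta)/\sqrt{v'V_n^{-1}v}$, normal or not, is then also the limit law of $v'(\Theta_n-\theta)/\sqrt{v'B_{J_n}^{-1}v}$.*

The i.i.d. setting of [1], which has no linear model, is covered with fewer moments.

**Corollary 6** *Let the observations be i.i.d., independent of the draws and square integrable, with $E[RR']$ invertible. Put $\theta=E[RR']^{-1}E[RS]$. Under H1 and H2a, $\Theta_n\to\theta$ and $J_n=o(n)$ a.s. If $R(S-R'\theta)$ is square integrable, then $\sqrt n(\Theta_n-\hat\theta_n)\to0$ in probability.*

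*Proof of Corollary 6.* By the strong law, $V_n/n\to E[RR']$, $Q_n(\theta)=O(n)$ and $\rho_n=o(\sqrt n)$. Theorem 4 gives the first assertion. Under the last assumption, $\rho_n^2=O(\log\log n)$ a.s. by the law of the iterated logarithm, and $\rho_n$ is bounded in probability. Remark 2 applies. ■

## 5 Accuracy at all times of a process with a constant threshold

### 5.1 Lemma

The Frobenius norm used above would lose a factor $p$ in the cost. It is replaced by the trace exponential method of [17]. The difficulty is that, under feedback, the normalizing matrix is not known in advance. The proof shows that the growth of this matrix produces a drift that compensates the fluctuations.

**Lemma 7** *Let $0<a,\gamma\le1$. For $j\le J$, let $Z_j\in\mathbb R^d$ be $T_j$-measurable, with law $N(0,A_j)$ given $T_j^*$. Let $U_j$ be positive definite $T_j$-measurable matrices such that*

$$U_j\succeq U_{j-1}+A_j,\qquad \operatorname{tr}(U_{j-1}^{-1}A_j)\le a .$$

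*With probability at least $1-2(d+J)e^{-\gamma^2/(40a)}$,*

$$-\gamma U_j\preceq\sum_{i\le j}(Z_iZ_i'-A_i)\preceq\gamma U_j\quad\text{for all }j\le J .$$

*Proof of Lemma 7.* Put $\lambda=\gamma/(20a)$. We may suppose $\lambda\ge1$, since the bound is otherwise trivial. Let $\mu=\pm\lambda$. Matrix norms are spectral norms.

Step 1: if $Z\sim N(0,A)$ and $\operatorname{tr}A\le a$, then $E[e^{\mu(ZZ'-A)}]\preceq I+9\lambda^2aA$.

We have $e^x\le1+x+x^2e^{|x|}/2$ and $(ZZ'-A)^2\preceq2\|Z\|^2ZZ'+2aA$. Therefore

$$E[e^{\mu(ZZ'-A)}]\preceq I+\lambda^2E\big[e^{\lambda(\|Z\|^2+a)}(\|Z\|^2ZZ'+aA)\big].$$

Since $\lambda a\le1/20$, the $L^3$ norm of $e^{\lambda(\|Z\|^2+a)}$ is at most $e^{1/20}(0.7)^{-1/6}<1.2$. The $L^3$ norms of $\|Z\|^2$ and $(v'Z)^2$ are at most $15^{1/3}a$ and $15^{1/3}v'Av$. Hölder's inequality concludes, as $1.2(15^{2/3}+1)<9$.

Step 2: bound the drift.

Put

$$Y_j=U_j^{-1/2}\sum_{i\le j}(Z_iZ_i'-A_i)\,U_j^{-1/2},\qquad \Phi(Y)=\operatorname{tr}(e^{\lambda Y}+e^{-\lambda Y}).$$

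Suppose $\|Y_{j-1}\|\le1$ and condition on $T_j^*$. Change coordinates so that $U_{j-1}=I$; this preserves the eigenvalues of $Y_{j-1}$ and $Y_j$. Denote

$$H=(I+A_j)^{1/2},\qquad P=H-I,\qquad N=H^{-1}Y_{j-1}H^{-1},\qquad \tilde E=H^{-1}(Z_jZ_j'-A_j)H^{-1}.$$

Then $P\succeq0$, $\operatorname{tr}P\le a$ and $H^{-1}A_jH^{-1}\preceq2P$.

We have $Y_j=\Gamma(N+\tilde E)\Gamma'$, where $\Gamma=U_j^{-1/2}H$ has norm at most 1. Since $\Phi$ is an increasing function of the singular values, $\Phi(Y_j)\le\Phi(N+\tilde E)$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and step 1 give

$$E\operatorname{tr}e^{\mu(N+\tilde E)}\le\operatorname{tr}e^{\mu N}+18\lambda^2a\operatorname{tr}(e^{\mu N}P).$$

On the other hand, $Y_{j-1}=N+PN+NP+PNP$, and $\mu PNP\succeq-\lambda aP$ because $\|N\|\le1$. By convexity of the trace exponential,

$$\operatorname{tr}e^{\mu Y_{j-1}}\ge\operatorname{tr}e^{\mu N}+\operatorname{tr}\big((2\mu N-\lambda aI)e^{\mu N}P\big).$$

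For all real $b$ and $x$, $(b-2x)e^x\le e^{b/2}$. Hence

$$E\operatorname{tr}e^{\mu(N+\tilde E)}-\operatorname{tr}e^{\mu Y_{j-1}}\le\operatorname{tr}\big((20\lambda^2aI-2\mu N)e^{\mu N}P\big)\le e^{10\lambda^2a}.$$

Step 3: conclusion.

Stop at the first $j$ such that $\|Y_j\|>\gamma$, or at $J$. By step 2, the stopped value of $\Phi(Y_j)$ has expectation at most $2(d+J)e^{10\lambda^2a}$. It exceeds $e^{\lambda\gamma}$ if $\|Y_j\|>\gamma$. Markov's inequality gives the result. ■

### 5.2 Theorem

Let $0<\eta,\delta\le1/2$, $L\ge1$ and $K=(p+L)/(\eta\delta)$. Consider two further assumptions.

(H2b) $k_j=\infty$ and $h_j=h=c\,\eta\,K^{-7/m}/\log K$, where $c>0$ is the absolute constant fixed in the proof below.

(H4b) $E[e^{x\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{x^2\sigma^2/2}$ for all real $x$ and all $t$.

**Theorem 8** *Assume H1 and H2b.*

*1) With probability at least $1-\delta$, for every $n$ such that $L_n\le L$,*

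$$J_n\le21L/h\qquad\text{and}\qquad Q_n(\Theta_n)\le(1+\eta)\min_uQ_n(u).$$

*2) Assume also H3 and H4b. With probability at least $1-2\delta$, the conclusions of 1) hold and, for the same $n$,*

$$\Delta_n^2\le\eta\Big(\|\hat\theta_0-\theta\|_{V_0}^2+\sigma^2L_n+\sigma^2\log\frac1\delta\Big).$$

For $m=\max(5,\lceil\log K\rceil)$, the cost (1) becomes

$$O\big(\mathrm{nnz}_n\log K+p^3+\eta^{-1}p^2L\log^2K\big).$$

Up to a constant factor, the bracket in 2) is the squared radius of the usual confidence ellipsoid for least squares under feedback [14].

*Proof of Theorem 8.* Put

$$\gamma=c_0\sqrt\eta,\qquad a=\frac{c_1\gamma^2}{\log K},\qquad h=\frac{c_1a}{2e}K^{-7/m},\qquad J=\lceil21L/h\rceil .$$

The absolute constant $c_0\le1/16$ is fixed in step 6, independently of $c_1$. The absolute constant $c_1\le1$ is then taken small. As $m\ge5$ and $K\ge8$, we have $J\le C(c_0c_1)^{-2}\delta K^{7/2}$, where $C$ denotes absolute constants. For small $c_1$, it follows that $a\log(4J/\delta)\le\gamma^2$.

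Step 1: add one dimension.

Denote

$$\Psi_j(u)=\|X_0-u\|_{V_0}^2+\sum_{t\le M_j}\big(R_t'(\Theta_t-u)\big)^2,\qquad \psi_j=\max_{i\le j}\Psi_i(X_i).$$

On pairs $(u,y)\in\mathbb R^p\times\mathbb R$, define two quadratic forms, identified with their matrices:

$$U_j(u,y)=\|yX_0-u\|_{V_0}^2+\sum_{t\le M_j}\big(R_t'(y\Theta_t-u)\big)^2+y^2\psi_j,$$

$$\bar D_j(u,y)=\sum_{i\le j}(yX_{i-1}-u)'(Z_iZ_i'-A_i)(yX_{i-1}-u).$$

Let $\Pi_j$ be the linear map $(u,y)\mapsto yX_{j-1}-u$. Put $\bar Z_j=\Pi_j'Z_j$ and $\bar A_j=\Pi_j'A_j\Pi_j$. Then $\bar D_j=\sum_{i\le j}(\bar Z_i\bar Z_i'-\bar A_i)$. Since $\Theta_t=X_{j-1}$ for $t\in I_j$, we have $U_j\succeq U_{j-1}+\bar A_j$.

Writing $yX_{j-1}-u=(y\Theta_t-u)-y(\Theta_t-X_{j-1})$ in each term gives

$$\|yX_{j-1}-u\|_{W_{j-1}}^2\le2U_{j-1}(u,y).$$

Consequently, for every $\zeta>0$,

$$\operatorname{tr}\big((U_{j-1}+\zeta I)^{-1}\bar A_j\big)\le2\operatorname{tr}(W_{j-1}^{-1}A_j).$$

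Step 2: define a good event.

Replace $\bar Z_j$ and $\bar A_j$ by zero whenever $\operatorname{tr}(W_{j-1}^{-1}A_j)>a$; this condition is $T_j^*$-measurable. Apply Lemma 7 to the modified sequence, with $U_j+\zeta I$ and $2a$, and let $\zeta$ decrease to 0. Together with Lemma 1 and the Azuma–Hoeffding inequality, this bounds the probabilities of three failures.

- The modified sums are not between $-\gamma U_j$ and $\gamma U_j$ for some $j\le J$: at most $2(p+1+J)K^{-1/(80c_1)}$.
- Some $\ell_j$ with $j\le J$ exceeds $a/2$: at most $Jc_1^{5/2}K^{-7/2}$.
- More than $3J/4$ of the first $J$ batches are false alarms: at most $e^{-J/8}$.

For small $c_1$, each bound is at most $\delta/3$. From now on, suppose that none of these failures occurs.

By induction, no completed batch $j\le J$ is modified. Indeed, if none is modified before $j$, taking $y=0$ gives $B_{j-1}\preceq2W_{j-1}$, so that $\operatorname{tr}(W_{j-1}^{-1}A_j)\le2\ell_j\le a$. Thus, for the completed batches $j\le J$,

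$$\pm\bar D_j\preceq\gamma U_j,\qquad \pm D_j\preceq\gamma W_j,\qquad \operatorname{tr}(W_{j-1}^{-1}A_j)\le a .\tag{8}$$

The last inequality also holds for a batch $j\le J$ that never ends.

A completed batch $j\le J$ that is not a false alarm increases $L_n$ by at least $\log(1+h/4)\ge h/5$. If $J_n\ge J$, then $L_n\ge Jh/20>L$. Hence $L_n\le L$ implies $J_n<J$, which is the stated bound on $J_n$. Fix such an $n$, and put $j=J_n$.

Step 3: prove an energy inequality.

Let $u$ be any vector. Denote

$$x_i=X_i-u,\qquad \varepsilon_t=S_t-R_t'u,\qquad f_t=R_t'(\Theta_t-u),\qquad \xi_i=\sum_{t\in I_i}R_t\varepsilon_t .$$

Put $\tilde B=B_{i-1}+Z_iZ_i'$ and $\tilde x=x_{i-1}+\tilde B^{-1}(\xi_i-A_ix_{i-1})$. Expanding the square gives

$$\|\tilde x\|_{\tilde B}^2\le\|x_{i-1}\|_{B_{i-1}}^2+(Z_i'x_{i-1})^2+2x_{i-1}'\xi_i-(2-2\ell_i)\|x_{i-1}\|_{A_i}^2+2\|\xi_i\|_{B_{i-1}^{-1}}^2 .$$

By the definition of $X_i$, $\tilde B(x_i-\tilde x)=r_i(\varepsilon_{M_i}-f_{M_i})$. Since $\|x_i\|_{\tilde B}^2\le\|\tilde x\|_{\tilde B}^2+2x_i'\tilde B(x_i-\tilde x)$, we obtain

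$$\|x_i\|_{B_i}^2\le\|\tilde x\|_{\tilde B}^2+2\varepsilon_{M_i}f_{M_i}-f_{M_i}^2 .$$

Add these inequalities for $i\le k$, where $k\le j$, and use $2\ell_i\le\gamma$:

$$\|x_k\|_{B_k}^2\le\|x_0\|_{V_0}^2+\bar D_k(u,1)+\sum_{t\le M_k}\big(2\varepsilon_tf_t-(1-\gamma)f_t^2\big)+2\sum_{i\le k}\|\xi_i\|_{B_{i-1}^{-1}}^2 .$$

By (8), $\bar D_k(u,1)\le\gamma(\Psi_k(u)+\psi_k)$. Also $\sum_{t\le M_k}f_t^2=\Psi_k(u)-\|x_0\|_{V_0}^2$. As $\gamma\le1/16$,

$$\tfrac38\big(\|x_k\|_{W_k}^2+\Psi_k(u)\big)\le\Xi+\gamma\psi_j,\tag{9}$$

where

$$\Xi=\max_{k\le j}\Big\{2\|x_0\|_{V_0}^2+\sum_{t\le M_k}\big(2\varepsilon_tf_t-\tfrac12f_t^2\big)+2\sum_{i\le k}\|\xi_i\|_{B_{i-1}^{-1}}^2\Big\}.$$

Step 4: bound $\Delta_n$.

We have $\Psi_k(X_k)\le2\Psi_k(u)+2\|x_k\|_{W_k}^2$. So (9) gives $\psi_j\le\frac{16}3\Xi+\frac13\psi_j$. Hence $\psi_j\le8\Xi$, and then $\|x_j\|_{W_j}^2\le4\Xi$.

By (8), the bilinear form of $\bar D_j$, evaluated at $(v,0)$ and $(X_j,1)$, is at most $\gamma\|v\|_{W_j}\sqrt{2\psi_j}$ in absolute value. The first term in (4) is therefore at most $4\gamma\sqrt\Xi$.

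In the second term, write $S_t-R_t'X_j=\varepsilon_t-R_t'x_j$. The part containing $x_j$ has norm at most $a\|x_j\|_{W_j}$. Thus, for every $u$,

$$\Delta_n\le6\gamma\sqrt\Xi+\Big\|\sum_{M_j<t\le n}R_t\varepsilon_t\Big\|_{W_j^{-1}} .\tag{10}$$

Step 5: conclusion of 1).

Take $u=\hat\theta_n$. We have $2\varepsilon_tf_t-f_t^2/2\le2\varepsilon_t^2$ and $\|\xi_i\|_{B_{i-1}^{-1}}^2\le\ell_i\sum_{t\in I_i}\varepsilon_t^2$. Hence $\Xi\le3Q_n(\hat\theta_n)$. The square of the last term in (10) is at most $aQ_n(\hat\theta_n)$. Therefore

$$\Delta_n^2\le144\gamma^2Q_n(\hat\theta_n)\le\eta\,Q_n(\hat\theta_n).$$

Step 6: conclusion of 2).

Take $u=\theta$. Since $k_i=\infty$, the event that $t$ ends a batch belongs to $\mathcal F_{t-1}$. Put $\tau_t=r_i'B_i^{-1}r_i\le1$ if $t=M_i$, and $\tau_t=0$ if $t$ ends no batch. Then $f_t=f_t^0+\tau_t\varepsilon_t$, where $f_t^0$ and $\tau_t$ are $\mathcal F_{t-1}$-measurable. Moreover

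$$2\varepsilon_tf_t-\tfrac12f_t^2\le2\varepsilon_tf_t^0-\tfrac14(f_t^0)^2+\tfrac52\tau_t\varepsilon_t^2 .$$

H4b implies $E[e^{\tau_t\varepsilon_t^2/(4\sigma^2)}\mid\mathcal F_{t-1}]\le(1-\tau_t/2)^{-1/2}\le e^{\tau_t/2}$. With H4b itself, this shows that the following are supermartingales:

$$\exp\Big(\frac1{8\sigma^2}\sum_t\big(2\varepsilon_tf_t^0-\tfrac14(f_t^0)^2\big)\Big),\qquad \exp\Big(\sum_t\Big(\frac{\tau_t\varepsilon_t^2}{4\sigma^2}-\frac{\tau_t}2\Big)\Big).$$

Let $\xi_i(t)$ and $A_i(t)$ be the sums defining $\xi_i$ and $A_i$, restricted to indices at most $t$. As in [14], average $\exp(v'\xi_i(t)/\sigma-v'A_i(t)v/2)$ over $v\sim N(0,(bB_{i-1})^{-1})$, where $b>0$. This gives the supermartingale

$$\mathcal M_i^b(t)=\det\big(I+(bB_{i-1})^{-1}A_i(t)\big)^{-1/2}\exp\Big(\frac1{2\sigma^2}\|\xi_i(t)\|^2_{(bB_{i-1}+A_i(t))^{-1}}\Big).$$

It starts at 1 and varies only during batch $i$. Hence $\prod_i\mathcal M_i^1$ is also a supermartingale.

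Apply the maximal inequality at level $4/\delta$ to the first two supermartingales and to this product. Apply it at level $4J/\delta$ to each $\mathcal M_i^a$ with $i\le J$. On the good event, $A_i\preceq aB_{i-1}$. Outside a further event of probability at most $\delta$, we obtain, simultaneously for all the $n$ considered,

$$\Xi\le2\|x_0\|_{V_0}^2+C\sigma^2\Big(\sum_{t\le M_j}\tau_t+\sum_{i\le j}\ell_i+\log\frac4\delta\Big),$$

$$\Big\|\sum_{M_j<t\le n}R_t\varepsilon_t\Big\|_{W_j^{-1}}^2\le C\sigma^2a\log\frac{4J}\delta\le C\sigma^2\gamma^2 .$$

By (8), $\tau_{M_i}\le2r_i'W_i^{-1}r_i\le2(L_{M_i}-L_{M_i-1})$. Likewise $\ell_i\le2\operatorname{tr}(W_{i-1}^{-1}A_i)\le4(L_{M_i-1}-L_{M_{i-1}})$, because this trace is at most 1. The two sums therefore total at most $4L_n$. Inserting this in (10) gives

$$\Delta_n^2\le C\gamma^2\big(\|x_0\|_{V_0}^2+\sigma^2L_n+\sigma^2\log(1/\delta)\big),$$

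where $C$ depends neither on $c_0$ nor on $c_1$. It suffices to choose $c_0$ with $Cc_0^2\le1$. ■

### 5.3 Application to streams without excitation

**Corollary 9** *Assume H1, H3 and H4b. Fix $p$, $0<\delta\le1/2$, $0<b<1$, and $m\ge5$ with $m>7b/(1-b)$. For a large horizon $N$, use H2b with $\eta=N^{-b}$ and $L=\log^2N$. With probability at least $1-2\delta$, for all $n\le N$ such that $L_n\le\log^2N$,*

$$\Delta_n\le N^{-b/2}\Big(\|\hat\theta_0-\theta\|_{V_0}+\sigma\log N+\sigma\sqrt{\log(1/\delta)}\Big),$$

*and the cost up to time $n$ is $O(m\,\mathrm{nnz}_n)+o(N)$.*

*Proof of Corollary 9.* Apply Theorem 8 and (1). Here $L/h=N^{b(1+7/m)+o(1)}$, which is $o(N)$. ■

## 6 Cost of an exact process

Consider algorithms that use the four arithmetic operations and the square root, comparisons being free. Before $(R_n,S_n)$ arrives, the memory may hold any countable family of real numbers, including random draws. The proof below is the classical count of parameters for computations with preconditioning (see [18], chapter 5).

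**Theorem 10** *There is a Lebesgue-null set of pairs $(V,\vartheta)$ with the following property. If $(V_{n-1},\hat\theta_{n-1})$ lies outside it, then for Lebesgue-almost every $(R_n,S_n)$, any algorithm that returns $\hat\theta_n$ exactly performs at least $p(p+3)/2$ operations after receiving this observation.*

*Proof of Theorem 10.* With $(V,\vartheta)=(V_{n-1},\hat\theta_{n-1})$, the function to be computed is

$$F_{V,\vartheta}(r,y)=\vartheta+\frac{V^{-1}r\,(y-r'\vartheta)}{1+r'V^{-1}r}.$$

Its restriction to any ball determines $(V,\vartheta)$, and none of its coordinates is constant.

Suppose that $k<p(p+3)/2$ operations suffice on a set of positive measure. There are countably many execution paths, so one program without branching computes $F_{V,\vartheta}$ on a set of positive measure. The set of inputs on which this program is correct is semialgebraic, so it contains a ball.

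Treat every quantity that does not involve $(r,y)$ as a constant. Each operation then has at most one constant operand. The program is thus one of finitely many schemes, with a parameter $z\in\mathbb R^k$.

For a given scheme, the triples $(z,V,\vartheta)$ for which the program equals $F_{V,\vartheta}$ on some ball form a semialgebraic set. For fixed $z$, distinct pairs $(V,\vartheta)$ require disjoint balls, so the fibre is countable, hence finite. The set of triples therefore has dimension at most $k$. Its projection is a null set in the space of pairs, whose dimension is $p(p+3)/2$. The union of these projections over all schemes is the required set. ■

## 7 Conclusion

Exact sequential least squares has a quadratic cost for generic data, but its statistical accuracy can be obtained at a linear average cost. In the stochastic regression model, with a diverging information matrix of at most polynomial growth, the process defined here is asymptotically equivalent to least squares. It needs about four times as many operations as a plain stochastic gradient. Feedback is allowed, and neither a step-size nor a standardization of the regressors is required. With a constant threshold, the criterion stays near its minimum with high probability as long as $L_n\le L$, which excludes explosions of the kind observed in [1].

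These results have three limits. The costs are averages, since the observation that ends a batch still takes of the order of $p^2$ operations. The memory remains quadratic. Rounding errors have not been studied, and no numerical experiment is reported.
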